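\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\mathbf{e}}

\title{Solvable Two-charge Models with an Arbitrary Charge Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The log-gas with charges $1$ and $2$ is solvable at inverse temperature $\beta=1$, where it is a Pfaffian process \cite{F84, RSX13}. We show that it belongs to a one-parameter family: for every real $q>0$, the partition function of the gas with charges $1$ and $q$ can be computed at $\beta=2/q$. On the line with the harmonic potential it is a product, which extends Mehta's integral. On the circle, and for matched Jacobi weights, it is a sum over tilings of an interval, which extends the integrals of Dyson and Selberg.

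At this temperature we find, for all $q$, the free energy on the circle and the limiting mean density of each species on the line. For rational $q$ and fixed total charge we prove a Lee--Yang theorem. With a suitable scaling of the fugacity, we then obtain explicit large deviation principles and mod-Gaussian convergence for the number of unit charges, on the line and on the circle.
\end{abstract}

\maketitle

\noindent 33C52, 60B20, 60F05, 60F10, 82B23.

% --------------------------------------------------------------------
\section{Introduction}
% --------------------------------------------------------------------
\subsection{A two-charge ensemble with general charge ratio}
Fix a real number $q>0$. We place $L$ particles of charge $1$ at $\xi=(\xi_1,\dots,\xi_L)$ and $M$ particles of charge $q$ at $\zeta=(\zeta_1,\dots,\zeta_M)$. The total charge is $N=L+qM>0$. The interaction is logarithmic, and throughout the paper the inverse temperature is
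\[
\beta=2/q .
\]
Write $\Delta$ for the Vandermonde product and $R(\xi,\zeta)=\prod_{i,j}(\xi_i-\zeta_j)$. The partition function is
\begin{equation}\label{Z}
Z_{L,M}=\frac1{L!\,M!}\int |\Delta(\xi)|^{2/q}\,|\Delta(\zeta)|^{2q}\,|R(\xi,\zeta)|^2\prod_{i=1}^L\omega_1(\xi_i)\,d\xi_i\prod_{j=1}^M\omega_2(\zeta_j)\,d\zeta_j .
\end{equation}
We consider three settings.
\begin{itemize}
\item The \emph{line}: $\omega_1(x)=e^{-x^2/2}$ and $\omega_2(x)=e^{-qx^2/2}$ on $\R$.
\item The \emph{circle}: $\omega_1=\omega_2=1$ on $\T$, with arc length measure.
\item The \emph{interval}: $\omega_1(x)=x^{a/q-1}(1-x)^{b/q-1}$ and $\omega_2(x)=x^{a-1}(1-x)^{b-1}$ on $[0,1]$, with $a,b>0$.
\end{itemize}
When $q$ is rational we write $q=m/d$ in lowest terms. Pairs $(L,M)$ with the same total charge then differ by multiples of $(m,-d)$. Given a fugacity $X>0$, the number $U_N$ of unit charges has the law
\begin{equation}\label{GC}
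\P[U_N=L]=\frac{X^LZ_{L,M}}{Z_N(X)},\qquad Z_N(X)=\sum_{L+qM=N}X^LZ_{L,M}.
\end{equation}
In all limits, $N$ runs through the possible values of $L+qM$.

For $q=2$, the circle and the line give the ensembles of Forrester \cite{F84} and of Rider, Sinclair and Xu \cite{RSX13}. Dal Borgo, Hovhannisyan and Rouault \cite{DHR17} used the known expressions for $Z_N(X)$ in these two models to prove large deviation principles (LDP) and mod-Gaussian convergence for $U_N$. Those expressions come from Pfaffians, which are tied to the ratio $1:2$. For other integer charges there are Berezin integral representations \cite{S12,WW21}, and a formula on the circle at $\beta=2$ \cite{JJK08}. To our knowledge, however, the free energy of a mixture of two unequal positive charges has not been computed for any other ratio. The generalized plasma of \cite{BG87} is also solvable, but its three exponents are not products of charges.

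We solve the model \eqref{Z} for every $q$. By this we mean that we compute the partition function and the global statistics described below. We do not obtain the correlation functions, and for each ratio we treat one temperature.

The paper is arranged as follows. The rest of this subsection presents the results and their sources. Subsections \ref{sec:jack} and \ref{sec:mod} collect the tools. Section \ref{sec:exact} contains the exact formulas. Sections \ref{sec:line} and \ref{sec:circle} contain the limit theorems on the line and on the circle.

\subsubsection{The ensemble on the real line}
The one-species partition functions $Z_{L,0}$ and $Z_{0,M}$ are given by Mehta's integral. We prove in Theorem \ref{mehta} that
\[
Z_{L,M}=Z_{L,0}\,Z_{0,M}\prod_{i=1}^L\prod_{j=1}^M\Big(\frac iq+j\Big).
\]
For rational $q$ it follows that $(L,M)$ is distributed exactly as a pair of independent Poisson variables conditioned on $L+qM=N$. The population vector is thus that of an ideal gas, although the interaction is strong. For $q=2$ this is the law found in \cite{RSX13}.

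We also find the limiting mean density of each species, for all $q$ and all proportions (Theorem \ref{density}). When the unit charges are rare, their rescaled density is proportional to $(1-x^2)^{1/q-1/2}$. The uniform law in Theorem 2.3 of \cite{RSX13} is the case where this exponent vanishes.

\subsubsection{The ensemble on the circle}
A \emph{tiling} $w$ of type $(L,M)$ is an ordering of $L$ identical $\xi$-tiles of length $1$ and $M$ identical $\zeta$-tiles of length $q$, laid end to end on $[0,N]$. We denote their endpoints by $0=t_0<t_1<\dots<t_{L+M}=N$. Theorem \ref{dyson} states that, on the circle, $Z_{L,M}$ is an explicit Gamma factor times
\begin{equation}\label{W}
W_{L,M}=\sum_w\ \prod_{k=1}^{L+M-1}\frac1{t_k(N-t_k)} .
\end{equation}
There is no interaction between the tiles in this sum. As a result, the free energy can be expressed through the positive root $r$ of
\[
\rho\, r+r^q=\tau(1-\tau),\qquad 0<\tau<1,
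\]
where $\rho$ is a rescaled fugacity (Theorem \ref{free}). For $q=2$ the equation is quadratic, and it gives the arctangent formulas of \cite{F10,SS14,DHR17}.

\subsubsection{Related work}
Our starting point is the dual Cauchy identity for Jack polynomials \cite{M95}, together with its Jacobi version \cite{Se97,Mi01}. Fendley, Lesage and Saleur \cite{FLS95} used the ordinary Cauchy identity in a similar way for a gas with charges of opposite signs. On the line, the integrand of \eqref{Z} is the squared ground state of a two-family Calogero model \cite{AJ02,MMSS04}. The Dotsenko--Fateev integral \cite{DF85} and its Gaussian limits \cite{FHV13} have $R^{-2}$ in place of $|R|^2$; they require a regularization and are not Gibbs integrals. The main new step here is Lemma \ref{swap}, in which the long-range factors in the norms of the two dual polynomials cancel. For $q=2$, sums of the form \eqref{W} appear in the study of Hill's equation \cite{DM07}.

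\subsection{The framework of Jack polynomials}\label{sec:jack}
Let $\theta>0$ and let $\lambda$ be a partition with at most $n$ parts. We denote by $P_\lambda$ the monic Jack polynomial in $n$ variables, with Macdonald's parameter $\alpha=1/\theta$. Set
\[
k_i=\lambda_i+\theta(n-i),\qquad A_\theta(z)=\frac{\G(z+\theta)\G(z+1-\theta)}{\G(z)\G(z+1)},
\]
and, for a weight $\omega$,
\[
\|F\|^2=\frac1{n!}\int|F(x)|^2\,|\Delta(x)|^{2\theta}\prod_{i=1}^n\omega(x_i)\,dx_i .
\]
In each of the three settings there is an orthogonal basis $(Q_\lambda)$ of the symmetric polynomials, of the form $Q_\lambda=P_\lambda+\sum_{\nu\subsetneq\lambda}c_{\lambda\nu}P_\nu$. These are the Jack, Hermite and Jacobi polynomials. On the circle and on the line,
\begin{equation}\label{norm}
\|Q_\lambda\|^2=\prod_ih(k_i)\prod_{i<j}A_\theta(k_i-k_j).
\end{equation}
On the circle $Q_\lambda=P_\lambda$ and $h=2\pi$ \cite[Section VI.10]{M95}. On the line with $\omega=e^{-x^2/(2s)}$, one has $h(k)=\sqrt{2\pi}\,s^{k+1/2}\,\G(k+1)$ \cite{BF97,vD97}. On the interval with $\omega=x^{a-1}(1-x)^{b-1}$, one has \cite{O89,BO93,vD99}
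\begin{gather}\label{normJ}
\|Q_\lambda\|^2=\prod_ih(k_i)\prod_{i<j}A_\theta(k_i-k_j)\,A_\theta(k_i+k_j+a+b-1),\\
\nonumber h(k)=\frac{\G(k+1)\G(k+a)\G(k+b)\G(k+a+b-1)}{\G(2k+a+b-1)\G(2k+a+b)} .
\end{gather}

Put $B(x)=1$ on the line and $B(x)=x(1-x)$ on the interval, and let $C=(B\omega)'/\omega$, a polynomial of degree one. In these two settings $Q_\lambda$ is an eigenfunction of
\begin{equation}\label{D}
D=\sum_i\big(B(x_i)\partial_i^2+C(x_i)\partial_i\big)+2\theta\sum_{i\ne j}\frac{B(x_i)}{x_i-x_j}\,\partial_i .
\end{equation}
The eigenvalues are $-|\lambda|/s$ and $-\sum_i\lambda_i\big(\lambda_i+a+b-1+2\theta(n-i)\big)$, respectively. They decrease strictly when a box is added to $\lambda$.

\subsection{The framework of mod-Gaussian convergence}\label{sec:mod}
Following \cite{FMN16}, a sequence $Y_N$ \emph{converges mod-Gaussian} on $\C$, with parameters $v_N\to\infty$ and limiting function $\psi$, if
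\[
\E[e^{zY_N}]\,e^{-v_Nz^2/2}\longrightarrow\psi(z)
\]
locally uniformly on $\C$. We use the following standard criterion, which is close to the one used in \cite{DHR17}.

\begin{proposition}\label{criterion}
Suppose that $U_N$ has the law of $L_N+m\sum_kB_{k,N}$, where $0\le L_N<m$ is deterministic and the $B_{k,N}$ are finitely many independent Bernoulli variables. Suppose that $s_N\to\infty$ and that $s_N^{-1}\log\E[e^{zU_N}]$ has a finite limit $\Lambda(z)$ for every real $z$. Then:
\begin{enumerate}
\item $\Lambda$ is analytic, and the $j$th cumulant of $U_N$ is $s_N\Lambda^{(j)}(0)+o(s_N)$.
\item $U_N/s_N$ satisfies the LDP at speed $s_N$, with good rate function the Legendre transform $\Lambda^*$.
\item If $\Lambda''(0)>0$, then $(U_N-\E[U_N])/s_N^{1/3}$ converges mod-Gaussian on $\C$, with $v_N=\Var(U_N)s_N^{-2/3}$ and $\psi(z)=\exp(\Lambda'''(0)z^3/6)$.
\end{enumerate}
\end{proposition}

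\begin{proof}
Let $p_k=\E[B_{k,N}]$. The function
\[
\log\E[e^{zU_N}]=zL_N+\sum_k\log(1-p_k+p_ke^{mz})
\]
is analytic in the strip $|\Im z|<\pi/m$. On compact subsets of the strip, the $k$th term is $O(p_k)$. Jensen's inequality gives $\sum_k p_k\le\log\E[e^{U_N}]=O(s_N)$. By Vitali's theorem, the convergence to $\Lambda$ is therefore locally uniform in the strip. This proves (1). The G\"artner--Ellis theorem \cite{DZ10} gives (2). A Taylor expansion at $z/s_N^{1/3}$ to third order, with remainder $O(s_N^{-1/3})$, gives (3).
\end{proof}

\begin{remark}\label{conseq}
Whenever (3) holds, Theorem 4.2.1 of \cite{FMN16} gives the precise deviations
\[
\P\big[U_N-\E[U_N]\ge x\,v_Ns_N^{1/3}\big]=\frac{e^{-v_Nx^2/2}}{x\sqrt{2\pi v_N}}\,\psi(x)\,(1+o(1)),\qquad x>0 .
\]
By the Berry--Esseen theorem, the standardized variable $U_N$ is also within Kolmogorov distance $O(s_N^{-1/2})$ of the normal law.
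\end{remark}

% --------------------------------------------------------------------
\section{The exact results for the partition functions}\label{sec:exact}
% --------------------------------------------------------------------
\subsection{The reduction to tilings}
Let $w$ be a tiling of type $(L,M)$. Number the tiles of each species from right to left. Let $\lambda_i$ be the number of $\zeta$-tiles to the left of the $i$th $\xi$-tile, and let $\mu_j$ be the number of $\xi$-tiles to the left of the $j$th $\zeta$-tile. The map $w\mapsto\lambda$ is a bijection onto the partitions contained in $(M^L)$. Moreover $\mu_j=L-\lambda'_{M+1-j}$, where $\lambda'$ is the conjugate partition.

We attach to $w$ the polynomial $Q_\lambda(\xi)$, with $(n,\theta,\omega)=(L,1/q,\omega_1)$, and the polynomial $Q_\mu(\zeta)$, with $(n,\theta,\omega)=(M,q,\omega_2)$. Their shifted parts are
\[
k_i=\lambda_i+(L-i)/q,\qquad \tilde k_j=\mu_j+q(M-j).
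\]
Thus \emph{the left endpoints of the $\xi$-tiles are the numbers $qk_i$, and those of the $\zeta$-tiles are the numbers $\tilde k_j$.}

The next lemma is the dual Cauchy identity. We include its proof in order to fix the parameters.

\begin{lemma}\label{cauchy}
In the three settings, $R(\xi,\zeta)=\sum_w(-1)^{|\mu|}Q_\lambda(\xi)Q_\mu(\zeta)$. Consequently
\[
Z_{L,M}=\sum_wz(w),\qquad z(w):=\|Q_\lambda\|^2\,\|Q_\mu\|^2 .
\]
\end{lemma}

\begin{proof}
By \cite[Chapter VI]{M95}, one has $\prod_{i,j}(1+\xi_iy_j)=\sum_\lambda P_\lambda(\xi)P_{\lambda'}(y)$ for the parameters $\theta=1/q$ and $\theta=q$. One also has $(\zeta_1\cdots\zeta_M)^LP_{\lambda'}(1/\zeta)=P_\mu(\zeta)$. Taking $y_j=-1/\zeta_j$ gives
\begin{equation}\label{jackcauchy}
R=\sum_w(-1)^{|\mu|}P_\lambda(\xi)P_\mu(\zeta),
\end{equation}
which is the claim on the circle.

On the line and on the interval, let $D_\xi$ and $D_\zeta$ be the operators \eqref{D} for the two species. Our choice of weights makes their first-order coefficients equal to $C/q$ and $C$, for one polynomial $C$. With square brackets denoting divided differences, a direct differentiation gives
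\begin{multline*}
\frac{(qD_\xi+D_\zeta)R}{R}=\sum_{i,j}C[\xi_i,\zeta_j]\\+2\sum_{i<i'}\sum_jB[\xi_i,\xi_{i'},\zeta_j]+2q\sum_i\sum_{j<j'}B[\xi_i,\zeta_j,\zeta_{j'}].
\end{multline*}
This is a constant, since $\deg B\le2$ and $\deg C=1$. Hence $R$ is an eigenfunction of $qD_\xi+D_\zeta$.

Now rewrite \eqref{jackcauchy} in the eigenbasis $Q_\nu(\xi)Q_{\tilde\nu}(\zeta)$. The terms of degree $LM$ are the stated ones, so they all have the same eigenvalue as $R$. Any other term has $(\nu,\tilde\nu)$ strictly contained in some $(\lambda,\mu)$. Its eigenvalue is then different, and its coefficient vanishes. The formula for $Z_{L,M}$ follows by orthogonality.
\end{proof}

On the interval we put $c=a+b-1-q$.

\begin{lemma}\label{swap}
For fixed $(L,M)$, the weight $z(w)$ is proportional to $\prod_{k=1}^{L+M-1}v(t_k)$, where
\[
v(t)=\frac1{t(N-t)},\qquad v(t)=\frac1{N-t},\qquad v(t)=\frac1{(N-t)(N+t+c)}
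\]
on the circle, on the line, and on the interval with $c>0$, respectively.
\end{lemma}

\begin{proof}
Suppose that $w$ has a $\xi$-tile $[u,u+1]$ followed by a $\zeta$-tile, and let $w'$ be obtained by exchanging them. The endpoint $u+1$ is replaced by $u+q$. Such exchanges connect all tilings, so it suffices to prove that
\begin{equation}\label{ratio}
z(w')/z(w)=v(u+q)/v(u+1).
\end{equation}
In the exchange, one $k_i$ goes from $u/q$ to $u/q+1$, and one $\tilde k_j$ goes from $u+1$ to $u$. We shall use
\begin{equation}\label{A}
\frac{A_\theta(z+1)}{A_\theta(z)}=\frac{(z+\theta)(z+1-\theta)}{z(z+1)},
\end{equation}
and the two functions
\[
\varphi(t)=\frac{u+q-t}{u+1-t},\qquad \chi(t)=\frac{u+q+c+t}{u+1+c+t}.
\]

Consider first the factors $A_\theta(k_i-k_j)$. Each other tile $[s,s']$ enters exactly one factor that changes, namely the one that pairs it with the moving tile of its own species. If it lies on the left, then by \eqref{A} this factor is multiplied by
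\[
\frac{(u+1-s)(u+q-1-s)}{(u-s)(u+q-s)}\qquad\text{or}\qquad\frac{(u-s)(u+1-s)}{(u+q-s)(u+1-q-s)},
\]
for a $\xi$-tile or a $\zeta$-tile respectively. In both cases this is $\varphi(s')/\varphi(s)$. If the tile lies on the right, \eqref{A} gives the reciprocal expressions, that is, $\varphi(s)/\varphi(s')$. The other tiles cover $[0,u]$ and $[u+1+q,N]$, so the product telescopes. Since $\varphi(u)\varphi(u+1+q)=1$, it equals
\begin{equation}\label{typeA}
\frac1{\varphi(0)\varphi(N)}=\frac{(u+1)(N-u-1)}{(u+q)(N-u-q)} .
\end{equation}
This proves \eqref{ratio} on the circle.

On the line, the factors $h$ multiply \eqref{typeA} by $\frac{u+q}q\cdot\frac q{u+1}=\varphi(0)$. This proves \eqref{ratio} there.

On the interval, the factors $h$ contribute
\[
\frac{u+q}{u+1}\cdot\frac{u+c+1}{u+c+q}\cdot\frac{(2u+c+q)(2u+c+q+2)}{(2u+c+1)(2u+c+1+2q)}=\frac{\varphi(0)\,\chi(u)}{\chi(0)\,\chi(u+1+q)} .
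\]
There remain the factors of \eqref{normJ} that involve $k_i+k_j$. For a $\xi$-tile $[s,s']$, the argument of $A_{1/q}$ increases by one from $(u+s+c+1)/q$. For a $\zeta$-tile, the argument of $A_q$ decreases by one to $u+s+c+q$. In both cases, and on either side, \eqref{A} gives the multiplier $\chi(s)/\chi(s')$. The product of these multipliers is
\[
\frac{\chi(0)\,\chi(u+1+q)}{\chi(u)\,\chi(N)} .
\]
Altogether $z(w')/z(w)=1/(\varphi(N)\chi(N))$, which is \eqref{ratio}.
\end{proof}

\subsection{The two-charge integrals of Mehta, Dyson and Selberg}
It remains to compute one weight. Let $w_0$ be the tiling in which all the $\xi$-tiles come first. It has $\lambda=\emptyset$ and $\mu=(L^M)$, and its endpoints satisfy
\begin{equation}\label{w0}
\prod_{k=1}^{L+M}t_k=L!\prod_{j=1}^M(L+qj),\qquad \prod_{k=0}^{L+M-1}(N-t_k)=q^MM!\prod_{i=1}^L(qM+i).
\end{equation}
We write $[x]_{L,M}=\prod_{i=0}^{L-1}\prod_{j=0}^{M-1}(x+i+qj)$, and note that
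\begin{equation}\label{box}
[1]_{L,M}\prod_{i=1}^L(qM+i)=L!\,[1+q]_{L,M}.
\end{equation}

The weights on the line have a probabilistic meaning. Label the tiles, and give each one an independent exponential clock whose rate is its length. Lay the tiles from left to right as their clocks ring. We call the result the \emph{clock tiling}. Each labelled order has probability $q^M\prod_{k=0}^{L+M-1}(N-t_k)^{-1}$. Hence
\begin{equation}\label{clock}
\sum_w\prod_{k=0}^{L+M-1}\frac1{N-t_k}=\frac1{L!\,M!\,q^M},
\end{equation}
and by Lemma \ref{swap} the clock tiling has the law $z(w)/Z_{L,M}$ of the line.

\begin{theorem}[Two-charge Mehta integral]\label{mehta}
On the line, for all real $q>0$ and all $L,M$,
\[
Z_{L,M}=Z_{L,0}\,Z_{0,M}\prod_{i=1}^L\prod_{j=1}^M\Big(\frac iq+j\Big).
\]
Here
\begin{align*}
L!\,Z_{L,0}&=(2\pi)^{L/2}\prod_{i=1}^L\frac{\G(1+i/q)}{\G(1+1/q)},\\
M!\,Z_{0,M}&=(2\pi/q)^{M/2}\,q^{-qM(M-1)/2}\prod_{j=1}^M\frac{\G(1+qj)}{\G(1+q)} .
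\end{align*}
\end{theorem}

\begin{proof}
The last two formulas are Mehta's integral. The partitions $(L^M)$ and $\emptyset$ have the same differences $\tilde k_i-\tilde k_j$. So \eqref{norm} gives $z(w_0)=Z_{L,0}Z_{0,M}\,q^{-LM}[1]_{L,M}$. By Lemma \ref{swap}, \eqref{w0} and \eqref{clock},
\[
Z_{L,M}=\frac{z(w_0)}{L!}\prod_{i=1}^L(qM+i).
\]
By \eqref{box}, this is $Z_{L,0}Z_{0,M}\,q^{-LM}[1+q]_{L,M}$, as claimed.
\end{proof}

\begin{theorem}[Two-charge Dyson integral]\label{dyson}
On the circle, for all real $q>0$ and $L+M\ge1$,
\[
Z_{L,M}=\frac{\G(1+N)\,\G(1+N/q)}{N^2}\ \alpha_1^L\,\alpha_2^M\ W_{L,M},
\]
where $W_{L,M}$ is the sum \eqref{W}, $\alpha_1=2\pi/\G(1+1/q)$ and $\alpha_2=2\pi q^2/\G(1+q)$.
\end{theorem}

\begin{proof}
The polynomial $P_{(L^M)}=(\zeta_1\cdots\zeta_M)^L$ has modulus one. Dyson's integral therefore gives
\[
z(w_0)=\frac{(2\pi)^L\,\G(1+L/q)}{L!\,\G(1+1/q)^L}\cdot\frac{(2\pi)^M\,\G(1+qM)}{M!\,\G(1+q)^M}.
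\]
By Lemma \ref{swap}, $Z_{L,M}/W_{L,M}$ equals $N^{-2}z(w_0)$ times the two products in \eqref{w0}. We conclude with the identities
\begin{align*}
\G(1+L/q)\prod_{j=1}^M(L+qj)&=q^M\,\G(1+N/q),\\
\G(1+qM)\prod_{i=1}^L(qM+i)&=\G(1+N).\qedhere
\end{align*}
\end{proof}

For example, take $q=2$ and $N=4$. Then $W_{4,0}$, $W_{2,1}$ and $W_{0,2}$ equal $1/36$, $10/36$ and $9/36$. Thus $Z_4(X)$ is proportional to $(4X^2+1)(4X^2+9)$, in agreement with \cite{F10,SS14}.

\begin{theorem}[Two-charge Selberg integral]\label{selberg}
On the interval, for all real $q,a,b>0$ and $L,M\ge1$,
\begin{multline*}
\frac{Z_{L,M}}{Z_{L,0}\,Z_{0,M}}=L!\,M!\,q^M\,\frac{[1+q]_{L,M}\,[a]_{L,M}\,[b]_{L,M}\,[a+b]_{L-1,M-1}}{[a+b]_{2L-1,2M-1}}\\ \times\sum_w\prod_{k=0}^{L+M-1}\frac1{(N-t_k)(N+t_k+a+b-1-q)} .
\end{multline*}
\end{theorem}

\begin{proof}
Both sides are analytic in $a,b>0$, so we may assume that $c>0$. Below, $i$ and $j$ run from $0$ to $M-1$. Put
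\begin{align*}
H(y)&=\prod_j\frac1{(y+2qj)(y+1+2qj)}\prod_{i<j}\frac{A_q(y+1+q(i+j))}{A_q(y+q(i+j))}\\
&=\prod_j\frac1{(y+qj)(y+1+q(M-1+j))} .
\end{align*}
The second form follows from \eqref{A}, because the product over $i$ telescopes. By \eqref{normJ}, passing from $\mu=(l^M)$ to $\mu=((l+1)^M)$ multiplies $\|Q_\mu\|^2$ by
\[
H(2l+a+b-1)\,H(2l+a+b)\prod_j(x_j+1)(x_j+a)(x_j+b)(x_j+a+b-1),
\]
where $x_j=l+qj$. The product over $0\le l<L$ gives
\[
\frac{z(w_0)}{Z_{L,0}\,Z_{0,M}}=\frac{[1]_{L,M}\,[a]_{L,M}\,[b]_{L,M}}{[c+L+q]_{L,M}\,[c+1+qM]_{2L,M}} .
\]

By Lemma \ref{swap}, the coefficient of the sum over $w$ is this quantity multiplied by $\prod_{k=0}^{L+M-1}(N-t_k)(N+t_k+c)$, taken at $w_0$. By \eqref{w0} and \eqref{box}, the factors $N-t_k$ turn $[1]_{L,M}$ into $L!\,M!\,q^M[1+q]_{L,M}$.

The denominator is the product of $c+x+qy$ over the integer points $(x,y)$ of the two rectangles $[L,2L-1]\times[1,M]$ and $[1,2L]\times[M,2M-1]$. The factors $N+t_k+c$ cancel the row $y=M$ of the first rectangle and the column $x=2L$ of the second. What remains is $[1,2L-1]\times[1,2M-1]$ with $[1,L-1]\times[1,M-1]$ removed. The product over this set is $[a+b]_{2L-1,2M-1}/[a+b]_{L-1,M-1}$.
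\end{proof}

\begin{remark}
Rescale the variables by $b$, let $b\to\infty$ and use \eqref{clock}. For the Laguerre weights $\omega_1=x^{a/q-1}e^{-x/q}$ and $\omega_2=x^{a-1}e^{-x}$ on $(0,\infty)$, we obtain a second product formula:
\[
Z_{L,M}=Z_{L,0}\,Z_{0,M}\,[1+q]_{L,M}\,[a]_{L,M}.
\]
\end{remark}

\subsection{The zeros of the grand partition function}
The results of \cite{DHR17} rest on a Bernoulli decomposition of $U_N$. It persists for every rational ratio. The lattice path argument below is the one that Yu \cite{Y09} used for binomial coefficients along a line.

\begin{theorem}[Lee--Yang property]\label{LY}
Let $q=m/d$ be rational, and consider the line or the circle. Let $L_N<m$ be the smallest possible value of $U_N$. Then $X^{-L_N}Z_N(X)$ is a polynomial in $X^m$ whose zeros are all real and negative. Consequently $(U_N-L_N)/m$ has the law of a sum of independent Bernoulli variables.
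\end{theorem}

\begin{proof}
Write $N=L_N+qM_N$. Let $a_j$ be the sum of $\prod_{k=1}^{L+M-1}v(t_k)$ over the tilings of type $(L,M)=(L_N+jm,M_N-jd)$, with $a_j=0$ if there are none. Then $Z_{L,M}=C_1C_2^{\,j}a_j$, with constants $C_1,C_2>0$ independent of $j$. On the circle this follows from Theorem \ref{dyson}. On the line it follows from \eqref{clock} and Proposition \ref{poisson} below, whose proof uses only Theorem \ref{mehta}.

Consider paths in $\Z^2$ with steps $(1,0)$ and $(0,1)$ in the strip $0\le x+qy\le N$. Give an interior vertex the weight $v(x+qy)$, and a boundary vertex the weight $1$. Take sources $(im,-id)$ and sinks $(L_N+jm,M_N-jd)$, for $i,j\in\Z$. The weights are invariant under translation by $(m,-d)$. So the total weight of the paths from source $i$ to sink $j$ is $a_{j-i}$.

The sources and the sinks lie in order on the two sides of the strip, and disjoint paths preserve this order. By the Lindstr\"om--Gessel--Viennot lemma \cite{GV85}, every minor of the matrix $(a_{j-i})$ is non-negative. By the Aissen--Schoenberg--Whitney theorem \cite{ASW52}, the generating polynomial of a finite sequence with this property has only real zeros. They are negative because $a_0>0$ and $a_j\ge0$.
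\end{proof}

% --------------------------------------------------------------------
\section{The limiting results on the line}\label{sec:line}
% --------------------------------------------------------------------
Put $I_{L,M}=L!\,M!\,Z_{L,M}$. For $q=m/d$ let $c_q=(I_{m,0}/I_{0,d})^{1/m}$. This constant is explicit by Mehta's integral; for instance $c_2=2$.

\begin{proposition}\label{poisson}
For rational $q$ and fixed $N$, the probability $\P[U_N=L]$ is proportional to $(c_qX)^L/(L!\,M!)$, where $L+qM=N$.
\end{proposition}

\begin{proof}
With $N=L+qM$, Theorem \ref{mehta} gives
\[
\frac{I_{L,M}}{I_{L-1,M}}=\sqrt{2\pi}\,\frac{\G(1+N/q)}{\G(1+1/q)},\qquad \frac{I_{L,M}}{I_{L,M-1}}=\sqrt{2\pi/q}\ q^{q-N}\,\frac{\G(1+N)}{\G(1+q)} .
\]
Both ratios depend only on the total charge. The pairs $(L+m,M)$ and $(L,M+d)$ have the same total charge. Hence $I_{L+m,M}/I_{L,M+d}$ does not change when $L$ or $M$ increases by one, and so it always equals $c_q^m$.
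\end{proof}

\subsection{The fugacity scaled with $N$}
Fix $\gamma>0$ and take
\begin{equation}\label{Xline}
c_qX=\gamma\,q^{1/q}N^{1-1/q}.
\end{equation}
Let $\ell\in(0,1)$ be the solution of $\ell=\gamma(1-\ell)^{1/q}$, and set
\[
J(x)=x\log\frac x\gamma-x+\frac{1-x}q\big(\log(1-x)-1\big),\qquad 0\le x\le1 .
\]

\begin{theorem}[LDP and mod-Gaussian convergence]\label{lineA}
Let $q$ be rational and let $X$ be given by \eqref{Xline}. Then $U_N/N$ satisfies the LDP on $[0,1]$ at speed $N$, with good rate function $J-J(\ell)$. The first three cumulants of $U_N$, divided by $N$, converge to
\[
\ell,\qquad \sigma^2=\frac{q\ell(1-\ell)}{\ell+q(1-\ell)},\qquad \kappa=\sigma^6\Big(\frac1{\ell^2}-\frac1{q(1-\ell)^2}\Big).
\]
Moreover $(U_N-\E[U_N])/N^{1/3}$ converges mod-Gaussian on $\C$, with parameters $\Var(U_N)N^{-2/3}$ and limiting function $e^{\kappa z^3/6}$.
\end{theorem}

\begin{proof}
By Stirling's formula, uniformly over the pairs with $L+qM=N$,
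\[
\log\frac{(c_qX)^L}{L!\,M!}=-NJ(L/N)-\frac Nq\log\frac Nq+O(\log N).
\]
The possible values of $L/N$ come within $m/N$ of every point of $[0,1]$. Hence $N^{-1}\log\E[e^{zU_N}]$ converges to
\[
\Lambda(z)=\max_{0\le x\le1}\big(zx-J(x)\big)+J(\ell).
\]
Here we used that $J$ is strictly convex and that $J'(\ell)=0$. Legendre duality gives $\Lambda'(0)=\ell$, $\Lambda''(0)=1/J''(\ell)$ and $\Lambda'''(0)=-J'''(\ell)/J''(\ell)^3$. We conclude by Theorem \ref{LY} and Proposition \ref{criterion}.
\end{proof}

For $q=2$ this is the first regime of \cite{DHR17}, whose parameter is $\gamma^2/2$ in our notation.

\subsection{The fixed fugacity}
For $q=2$ and $X=1$, the number of unit charges is of order $\sqrt N$ \cite{RSX13}. In general the exponent is the inverse of the charge ratio.

\begin{theorem}[LDP and mod-Gaussian convergence]\label{lineB}
Let $q>1$ be rational, let $X>0$ be fixed, and put $s_N=c_qX(N/q)^{1/q}$. Then $U_N/s_N$ satisfies the LDP on $[0,\infty)$ at speed $s_N$, with good rate function $x\log x-x+1$. Every cumulant of $U_N$ is asymptotic to $s_N$. Moreover $(U_N-\E[U_N])/s_N^{1/3}$ converges mod-Gaussian on $\C$, with parameters $\Var(U_N)s_N^{-2/3}$ and limiting function $e^{z^3/6}$.
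\end{theorem}

\begin{proof}
The derivative of $\log\G(1+y)$ lies between $\log y$ and $\log(1+y)$. Therefore
\[
M^{L/q}\le\G(1+N/q)/M!\le(1+N/q)^{L/q}.
\]
For real $z$ we deduce that
\[
\G(1+N/q)\sum_{L+qM=N}\frac{(c_qXe^z)^L}{L!\,M!}=\exp\big(s_Ne^z+o(s_N)\big).
\]
For the upper bound, sum the exponential series. For the lower bound, keep one term with $L=s_Ne^z+O(1)$, and note that this $L$ is $o(N)$. Proposition \ref{criterion} now applies with $\Lambda(z)=e^z-1$.
\end{proof}

\subsection{The spatial density of each species}
In this subsection $q>0$ is real. For given $(L,M)$, the positions have the probability density proportional to the integrand of \eqref{Z}. The law of $\xi_1$ is the normalized mean density of the unit charges, and the law of $\zeta_1$ is that of the other species.

\begin{theorem}[Mean densities]\label{density}
Let $N\to\infty$ with $L/N\to\ell\in[0,1]$. Let $V$ and $\Theta$ be independent and uniform on $[0,1]$ and $[0,2\pi]$. Then, in law and in moments,
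\begin{align*}
\frac{\xi_1}{2\sqrt{N/q}}&\longrightarrow\sqrt{1-\ell V-(1-\ell)V^q}\ \cos\Theta&&\text{if }L\ge1,\\
\frac{\zeta_1}{2\sqrt{N/q}}&\longrightarrow\sqrt{1-\ell V^{1/q}-(1-\ell)V}\ \cos\Theta&&\text{if }M\ge1 .
\end{align*}
For $\ell=0$, the first limit has density proportional to $(1-x^2)^{1/q-1/2}$ on $(-1,1)$.
\end{theorem}

The proof needs an estimate for Hermite polynomials that is uniform in the partition and in the number of variables. Step 2 below is an algebraic form of the trace argument of Helton and Howe \cite{HH73}. The resolvent identity \eqref{resolvent} is of a known type; compare \cite{NS13}.

\begin{lemma}\label{semi}
Fix $\theta>0$ and an integer $p\ge1$. Let $x\in\R^n$ have density proportional to $Q_\lambda(x)^2|\Delta(x)|^{2\theta}e^{-|x|^2/2}$, and put $K=1+\lambda_1+\theta n$. Then
\[
\E[x_1^{2p}]=\binom{2p}p\frac1n\sum_{i=1}^nk_i^p+O(K^{p-1}),
\]
with a constant that depends only on $\theta$ and $p$.
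\end{lemma}

\begin{proof}
We first recall some facts from \cite{DX14}. Let $s_{ij}$ exchange $x_i$ and $x_j$. The Dunkl operators $T_i=\partial_i+\theta\sum_{j\ne i}(x_i-x_j)^{-1}(1-s_{ij})$ commute, and
\begin{equation}\label{comm}
[T_i,x_j]=-\theta s_{ij}\quad(i\ne j),\qquad [T_i,x_i]=1+\theta\sum_{j\ne i}s_{ij}.
\end{equation}
The form $(f,g)=(f(T)g)(0)$ is a scalar product on polynomials. For this product, $x_i$ and $T_i$ are adjoint, permutations are unitary, and different homogeneous degrees are orthogonal. The map $\exp(-\frac12\sum T_i^2)$ is an isometry into $L^2$ of the probability measure proportional to $|\Delta|^{2\theta}e^{-|x|^2/2}$. It sends $P_\lambda$ to $Q_\lambda$ and conjugates $x_i+T_i$ to $x_i$. If $P$ is the unit vector proportional to $P_\lambda$, we thus have
\[
\E[x_1^{2p}]=\big(P,(x_1+T_1)^{2p}P\big).
\]
The operators $Y_i=x_iT_i+\theta\sum_{j<i}s_{ij}$ commute and satisfy $Y_{i+1}s_{i,i+1}=s_{i,i+1}Y_i+\theta$. A symmetric polynomial in $Y_1,\dots,Y_n$ acts on $P$ by its value at $(k_1,\dots,k_n)$. Finally, $Y_1$ preserves the polynomials of degree at most $l$ in each variable, and its eigenvalues there lie in $[0,l+\theta n]$.

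\smallskip
\emph{Step 1: bounds.} We have $(T_1f,T_1f)=(f,Y_1f)$ and $(x_1f,x_1f)=(f,T_1x_1f)$. By the last fact and \eqref{comm}, a product of $j$ operators $x_i$ or $T_i$, and of any permutations, sends $P$ to a vector of norm $O(K^{j/2})$. All operator bounds below are meant in this sense.

Let $\e$ be the projection onto symmetric polynomials. For a polynomial $g$ in two non-commuting letters $x$ and $T$, put $\langle g\rangle=\e\,g(x_1,T_1)\,\e$. On symmetric polynomials this is $n^{-1}\sum_ig(x_i,T_i)$. Let $g,g'$ be words of total length $j$. By \eqref{comm}, $n^2[\langle g\rangle,\langle g'\rangle]$ is a sum of $O(n^2)$ products of $j-2$ letters and a permutation, with bounded coefficients. Hence
\begin{equation}\label{almost}
[\langle g\rangle,\langle g'\rangle]=O(K^{j/2-1}).
\end{equation}
Put $\delta=Tx-xT$. On polynomials that are symmetric in $x_2,\dots,x_n$, one has $[T_1,x_1]=1-\theta+\theta n\e$. Therefore
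\begin{equation}\label{split}
\langle g\,\delta\, g'\rangle=(1-\theta)\langle gg'\rangle+\theta n\langle g\rangle\langle g'\rangle .
\end{equation}

\smallskip
\emph{Step 2: reordering the letters.} For a word $f$, define its cyclic derivative $\partial f=\sum_{f=gxg'}g'g$, and put $\varepsilon(f)=(P,\langle\partial f\rangle P)$. Extend both maps linearly. We claim that, for words of length $2p+1$, exchanging two adjacent letters changes $\varepsilon$ by $O(K^{p-1})$.

Since $\partial$ is invariant under cyclic rotation, it suffices to bound $\varepsilon(\delta f)$ for a word $f$ of length $2p-1$. We have
\[
\partial(\delta f)=fT-Tf+\sum_{f=gxg'}g'\delta g=\sum_{f=gxg'}\big(g'\delta g-g\delta g'\big).
\]
By \eqref{split}, each summand contributes
\[
(1-\theta)\langle g'g-gg'\rangle+\theta n\,[\langle g'\rangle,\langle g\rangle].
\]
The total length of $g$ and $g'$ is $2p-2$, and $\theta n\le K$. So this is $O(K^{p-1})$ by \eqref{almost}, which proves the claim.

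Now $\partial(x+T)^{2p+1}=(2p+1)(x+T)^{2p}$. By homogeneity, only the words with $p+1$ letters $x$ contribute to $\varepsilon$. Thus
\begin{equation}\label{reorder}
(2p+1)\,\E[x_1^{2p}]=\binom{2p+1}p\,\varepsilon\big(x(Tx)^p\big)+O(K^{p-1}).
\end{equation}

\smallskip
\emph{Step 3: the ordered word.} We work with formal series in $1/z$. Put $G_i=(z-Y_i)^{-1}$ and $F_i=\prod_{j<i}(1-\theta G_j)$. The transposition $s=s_{i,i+1}$ commutes with $F_i$, and $G_{i+1}s-sG_i=\theta G_{i+1}G_i$. Multiply this identity by $\e F_i$ on the left and by $\e$ on the right. We find that $\e F_{i+1}G_{i+1}\e=\e F_iG_i\e$. Since $\theta\sum_iF_iG_i=1-F_{n+1}$, it follows that, on symmetric polynomials,
\begin{equation}\label{resolvent}
F(z):=1-\theta n\,\e G_1\e=\prod_{i=1}^n\frac{z-Y_i-\theta}{z-Y_i}.
\end{equation}

Let $\tilde Y=Y_1+\theta n\e$. The resolvent identity gives $F(z)\,\e(z-\tilde Y)^{-1}=\e G_1$. Hence $\e(z-\tilde Y)^{-1}G_1\e=F(z)^{-1}F'(z)/(\theta n)$, and this operator acts on $P$ by the scalar
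\[
\frac1{\theta n}\sum_{i=1}^n\Big(\frac1{z-k_i-\theta}-\frac1{z-k_i}\Big).
\]
Taking the coefficient of $z^{-p-2}$, we obtain
\[
\sum_{j=0}^p\big(P,\tilde Y^{p-j}Y_1^jP\big)=\frac{p+1}n\sum_{i=1}^nk_i^p+O(K^{p-1}).
\]
On the other hand, $\partial(x(Tx)^p)=\sum_{j=0}^p(Tx)^{p-j}(xT)^j$. Also $T_1x_1=\tilde Y+1-\theta$ on polynomials symmetric in $x_2,\dots,x_n$. So the left side above is $\varepsilon(x(Tx)^p)+O(K^{p-1})$. Substituting in \eqref{reorder} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{density}]
Integrate out $\zeta$ using Lemma \ref{cauchy}. The law of $\xi$ is then a mixture of the laws in Lemma \ref{semi}, with $n=L$ and $\theta=1/q$. The mixing weights are $z(w)/Z_{L,M}$, so $w$ is the clock tiling. We always have $K\le1+N/q$. Let $S$ be the left endpoint of the $\xi$-tile carrying a fixed label. Since the left endpoints of the $\xi$-tiles are the $qk_i$, the lemma gives
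\[
\E\Big[\Big(\frac{\xi_1}{2\sqrt{N/q}}\Big)^{2p}\Big]=4^{-p}\binom{2p}p\,\E[(S/N)^p]+O(1/N).
\]

Condition on the time $\tau$ at which the clock of this tile rings. Then $S$ is a sum of independent variables. Its mean is $(L-1)(1-e^{-\tau})+qM(1-e^{-q\tau})$ and its variance is $O(N)$. The variable $V=e^{-\tau}$ is uniform, so $S/N$ converges in law to $1-\ell V-(1-\ell)V^q$. Finally $\E[\cos^{2p}\Theta]=4^{-p}\binom{2p}p$, and the odd moments of $\xi_1$ vanish by symmetry. This proves convergence of the moments. The limit is bounded, so convergence in law follows.

For $\zeta_1$, apply the lemma to $\sqrt q\,\zeta$ with $n=M$ and $\theta=q$. The argument is the same, except that the uniform variable is now $V=e^{-q\tau}$.

When $\ell=0$, the point $\sqrt{1-V^q}\,e^{i\Theta}$ has density proportional to $(1-x^2-y^2)^{1/q-1}$ in the unit disc. Integrating over $y$ gives the last assertion.
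\end{proof}

\begin{corollary}
In the ensembles of Theorems \ref{lineA} and \ref{lineB}, rescale the positions by $2\sqrt{N/q}$ and normalize the mean counting measure of each species to mass one. These measures converge weakly to the two laws of Theorem \ref{density}. In the first ensemble $\ell$ is as in Theorem \ref{lineA}, and in the second $\ell=0$.
\end{corollary}

\begin{proof}
The measures are mixtures of the laws of $\xi_1$ and $\zeta_1$, in which the law of $(L,M)$ is biased by $L$ and by $M$, respectively. By the cumulant estimates, $L/N\to\ell$ in probability under both biased laws.
\end{proof}

% --------------------------------------------------------------------
\section{The limiting results on the circle}\label{sec:circle}
% --------------------------------------------------------------------
For $\rho>0$ and $0<\tau<1$, let $r=r_\rho(\tau)$ be the positive root of $\rho r+r^q=\tau(1-\tau)$. Define
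\[
\Phi(\rho)=-\int_0^1\log r_\rho(\tau)\,d\tau,\qquad \nu_\rho(\tau)=\frac{\rho r}{\rho r+qr^q},\qquad \ell(\rho)=\int_0^1\nu_\rho(\tau)\,d\tau .
\]
Implicit differentiation gives
\begin{equation}\label{flow}
\rho\,\partial_\rho\log r=-\nu,\qquad \rho\,\partial_\rho\nu=g(\nu):=\nu(1-\nu)\big(1+(q-1)\nu\big).
\end{equation}
Since $g>0$ on $(0,1)$, the quantity $\nu_\rho(\tau)$ increases from $0$ to $1$ as $\rho$ goes from $0$ to $\infty$. So $\rho\mapsto\ell(\rho)$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$.

\begin{theorem}[Free energy]\label{free}
Let $q>0$ be real, and let $N\to\infty$ with $L/N\to\ell\in(0,1)$. Define $\rho$ by $\ell(\rho)=\ell$, and let $\alpha_1,\alpha_2$ be as in Theorem \ref{dyson}. Then
\[
\log Z_{L,M}=\big((1/q-1)L+(q-1)M\big)\log N+Nf_q(\ell)+o(N),
\]
where
\[
f_q(\ell)=\Phi(\rho)+\ell\log\frac{\alpha_1}\rho+\frac{1-\ell}q\log\alpha_2-1-\frac{1+\log q}q .
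\]
\end{theorem}

\begin{proof}
Put
\[
\pi_1(\tau)=\frac{\rho r}{\tau(1-\tau)},\qquad \pi_2(\tau)=\frac{r^q}{\tau(1-\tau)} .
\]
Then $\pi_1+\pi_2=1$ and $\nu=\pi_1/(\pi_1+q\pi_2)$. The functions $|\log r|$, $|\log\pi_1|$ and $|\log\pi_2|$ are bounded by a constant times $|\log(\tau(1-\tau))|$.

Lay tiles at random, starting from $0$. Choose the first tile by a fair coin. When the current endpoint is $t\in(0,N)$, add a $\xi$-tile with probability $\pi_1(t/N)$, and a $\zeta$-tile otherwise. Stop on reaching or passing $N$. Let $p(w)$ be the probability of producing $w$, and let $p_{L,M}$ be the sum of $p(w)$ over the tilings of type $(L,M)$.

For such a tiling, up to a factor $2N^2$ or $2\rho N^2$ coming from the first tile,
\[
\rho^LN^{2(L+M)}\prod_{k=1}^{L+M-1}\frac1{t_k(N-t_k)}\quad\text{equals}\quad p(w)\prod_{k=1}^{L+M-1}r(t_k/N)^{-(t_{k+1}-t_k)} .
\]
The logarithm of the last product is a Riemann sum for $N\Phi(\rho)$. Its points $t_k/N$ lie in $[\eta/N,1-\eta/N]$, where $\eta=\min(1,q)$. The function $\log r$ is unimodal, so its total variation on this interval is $O(\log N)$. The first and last tiles also contribute $O(\log N)$. The error is therefore $O(\log N)$, uniformly in $w$. Summing over $w$ gives, uniformly over the pairs with $L+qM=N$,
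\begin{equation}\label{markov}
\rho^LN^{2(L+M)}W_{L,M}=p_{L,M}\,e^{N\Phi(\rho)+O(\log N)} .
\end{equation}

We now show that $p_{L,M}=e^{-o(N)}$ when $L/N\to\ell(\rho)$. Fix a small $\epsilon>0$, and run the process until it first reaches or passes $(1-\epsilon)N$. For $k\ge1$, the variables
\[
\mathbf 1\{[t_k,t_{k+1}]\text{ is a $\xi$-tile}\}-(t_{k+1}-t_k)\,\nu(t_k/N)
\]
are bounded martingale differences, and there are $O(N)$ of them. Hence the numbers of tiles of the two species laid so far, divided by $N$, converge in probability to
\[
\int_0^{1-\epsilon}\nu\,d\tau<\ell\qquad\text{and}\qquad\frac1q\int_0^{1-\epsilon}(1-\nu)\,d\tau<\frac{1-\ell}q .
\]
With probability tending to one, these numbers are thus smaller than $L$ and $M$.

On this event, prescribe any order for the missing tiles. Their left endpoints are at least $\eta$ apart and lie in $[(1-\epsilon)N,N-\eta]$. By the bounds on $\log\pi_1$ and $\log\pi_2$, the process follows this order with probability at least $\exp(-C N\epsilon\log(1/\epsilon))$, where $C$ depends only on $q$ and $\rho$. Letting $\epsilon\to0$ proves that $p_{L,M}=e^{-o(N)}$.

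The theorem now follows from \eqref{markov}, Theorem \ref{dyson} and Stirling's formula, since $N+N/q-2(L+M)=(1/q-1)L+(q-1)M$.
\end{proof}

For the grand canonical ensemble we fix $\rho>0$ and take
\begin{equation}\label{Xcircle}
X=\rho\,\alpha_1^{-1}\alpha_2^{1/q}\,N^{2-2/q}.
\end{equation}

\begin{theorem}[LDP and mod-Gaussian convergence]\label{circleB}
Let $q$ be rational and let $X$ be given by \eqref{Xcircle}. Then $U_N/N$ satisfies the LDP at speed $N$. Its good rate function is the Legendre transform of
\[
\Lambda(z)=\Phi(\rho e^z)-\Phi(\rho).
\]
The first three cumulants of $U_N$, divided by $N$, converge to
\[
\ell(\rho),\qquad \sigma^2=\int_0^1g(\nu_\rho)\,d\tau>0,\qquad \kappa=\int_0^1g(\nu_\rho)\,g'(\nu_\rho)\,d\tau .
\]
Moreover $(U_N-\E[U_N])/N^{1/3}$ converges mod-Gaussian on $\C$, with parameters $\Var(U_N)N^{-2/3}$ and limiting function $e^{\kappa z^3/6}$.
\end{theorem}

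\begin{proof}
By Theorem \ref{dyson} and \eqref{Xcircle}, $\P[U_N=L]$ is proportional to the left side of \eqref{markov}. The sum of $p_{L,M}$ over $L+qM=N$ is at most $1$. It is at least $e^{-o(N)}$, because some possible value of $L$ is within $m$ of $N\ell(\rho)$. Hence, for every $\rho>0$,
\[
\sum_{L+qM=N}\rho^LN^{2(L+M)}W_{L,M}=e^{N\Phi(\rho)+o(N)}.
\]
Applying this to $\rho e^z$ and to $\rho$ shows that $N^{-1}\log\E[e^{zU_N}]\to\Lambda(z)$. The derivatives of $\Lambda$ are given by \eqref{flow}. We conclude by Theorem \ref{LY} and Proposition \ref{criterion}.
\end{proof}

\begin{corollary}
The precise deviations and the Berry--Esseen bound of Remark \ref{conseq} hold in the settings of Theorems \ref{lineA} and \ref{circleB}, with $s_N=N$, and in the setting of Theorem \ref{lineB}.
\end{corollary}

\begin{remark}
For $q=2$, the scaling \eqref{Xcircle} reads $X=\rho N/2$, and $\nu_\rho(\tau)=\rho/\sqrt{\rho^2+4\tau(1-\tau)}$. Then
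\[
\ell(\rho)=\rho\arctan\frac1\rho,\qquad \sigma^2=\rho\arctan\frac1\rho-\frac{\rho^2}{1+\rho^2}.
\]
These are the limits obtained from the Pfaffian formula in \cite{SS14,DHR17}.
\end{remark}

\end{document}
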